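# The Cost of the Superset Principle in Optimality Theory: Two Algorithms and Some Lower Bounds

Claude

*Autonomous unpublished manuscript*

Tesar & Smolensky (1993; henceforth 'T&S') end the paper that introduced Constraint Demotion ('CD') with a suggestion about acquisition. A learner who has not yet ranked the constraints accepts too many structures, and ranking removes them. Learning may therefore obey a *Superset Principle*: the learner's language shrinks toward the target. T&S note that the successive hierarchies of CD need not refine one another, and they leave the Principle informal. Later analyses of ranking have bounded errors or sample size (e.g., Boersma 2009, Riggle 2009, Magri 2012). Here we ask how often a learner must go back on the Principle, by readmitting a structure it had rejected, if it is to make few errors.

We answer this question for worst-case systems of $n$ constraints. The data are fully parsed optimal forms of a total ranking, and the learner's time and memory are unrestricted.

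We obtain three results. First, strict obedience costs exactly $2^n-n-1$ errors. If the language may expand on $r<n$ occasions, then $(r+2)^{1+n/(r+1)}$ errors suffice, and this exponent is asymptotically optimal as $r$ grows. Second, up to a constant factor in the exponent, nothing is gained by allowing *each structure separately* to be readmitted $r$ times. In particular, a learner with polynomially many errors can be made to readmit one and the same grammatical structure $\Omega(n)$ times. Third, this last result depends on the size of the candidate sets. When their size is bounded by a constant, $\Theta(n/\log n)$ readmissions per structure are necessary and sufficient for polynomially many errors.

The closest earlier work concerns learners that may answer "don't know" (Li, Littman, Walsh & Strehl 2011). Sayedi, Zadimoghaddam & Blum (2010) show that a finite class $H$ can be learned with $r$ mistakes and $(r+1)|H|^{1/(r+1)}$ such answers. Zhang & Chaudhuri (2016) characterize the optimum by a game tree, and Demaine & Zadimoghaddam (2013) study it for disjunctions. Our first algorithm borrows the thresholding scheme of Sayedi et al., but replaces their $|H|=n!$ by $(r+2)^n$. These papers do not count changes of verdict on an individual form. In inductive inference, shrinking hypotheses are studied as *dual monotonic* learning (Lange, Zeugmann & Kapur 1996).

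In §1 we define the problem, show that CD violates the Principle, and state the results. In §2 we count expansions of the whole language, and in §3 readmissions of single structures. §4 takes up consequences and limitations. The Appendix proves the sharp lower bound.

## 1. The Learning Problem under the Superset Principle

### 1.1 Systems and Rankings

**(1) Def.** A *system* consists of constraints $1,\dots,n$ and a set of inputs. Each input has a nonempty set of candidates, or *structures*, and each candidate has a number of violations of each constraint. A structure determines its input. Candidates for one input with identical violations are identified.

A *ranking* is a total order of the constraints. One candidate *beats* another if it has fewer violations of the highest constraint on which they differ. Each input thus has a unique optimal candidate. A *top segment* of a ranking is the set of its $k$ highest constraints, for some $0\le k\le n$.

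**(2) Def.** For disjoint nonempty sets of constraints $P$ and $Q$, the input $[P\mid Q]$ has two candidates. The first violates each member of $Q$ once, and the second violates each member of $P$ once.

The first candidate is optimal exactly when the highest member of $P\cup Q$ lies in $P$. This is an elementary ranking condition in the sense of Prince (2002). All these inputs arise in one simple system of obligatory vowel harmony, with a faithfulness constraint for each of $n$ vowel classes. Take a word with one [+F] vowel from each class in $P$ and one [−F] vowel from each class in $Q$.

### 1.2 Errors and Readmissions

**(3) Def.** A *learner* knows the system and maintains a set of *accepted* structures, initially $A_0$. In round $t$ it receives a structure $y_t$ that is optimal under an unknown target ranking, and it replaces $A_{t-1}$ by $A_t$.

- The round is an *error* unless $y_t$ is the one and only candidate for its input in $A_{t-1}$.
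- A structure in $A_t\setminus A_{t-1}$ is *readmitted* in round $t$.
- The round is an *expansion* if some structure is readmitted in it.

The Superset Principle says that there are no expansions. We do not require that $A_t$ be generated by a hierarchy, so our lower bounds apply to every representation of the learner's grammar.

**(4) Def.** $E(n,r)$ is the least error bound attainable, in every system with $n$ constraints, by a deterministic learner that makes at most $r$ expansions. Both limits must hold for every target and every sequence of its data.

$F(n,r)$ is defined in the same way for learners that readmit each structure at most $r$ times. $F_m(n,r)$ is the version of $F$ for systems with at most $m$ candidates per input.

Clearly $F_m\le F\le E$, and none of them increases with $r$.

### 1.3 An Example: Constraint Demotion

On-line CD starts with all constraints in one stratum. Given a winner and a loser, it finds the highest stratum containing a constraint that prefers the winner. Any loser-preferring constraint in or above that stratum is demoted to the stratum just below it.

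There are two ways to read off the accepted structures. One may pool the violations within each stratum, or accept whatever is optimal under some total refinement (see Boersma 2009). The following remarks hold on both readings.

The Principle already fails in the worked example of T&S (§3.3). For the input /VCVC/, the parse $b=$ ⟨V⟩.CV.⟨C⟩ violates PARSE twice. The parse $d=$ .□V.CV.⟨C⟩ violates PARSE and FILL$^{\rm Ons}$ once each.

| Step | Hierarchy | Status of $b$ |
|---|---|---|
| 0 | one stratum | accepted |
| 1 | {ONS, −COD, FILL$^{\rm Nuc}$, PARSE} ≫ {FILL$^{\rm Ons}$} | beaten by $d$ |
| 2 | {ONS, −COD, FILL$^{\rm Nuc}$} ≫ {PARSE, FILL$^{\rm Ons}$} | accepted |

At steps 0 and 2, $b$ is optimal under the refinement that puts PARSE last. It is also optimal under pooling, because every parse incurs one mark for the initial V and another for the final C.

**(5) Prop.** In the worst case, On-line CD readmits a single structure $\Theta(n^2)$ times.

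*Proof.* T&S bound the number of informative examples by $n(n-1)/2$, which gives the upper bound.

For the lower bound take the target $g_1\gg\dots\gg g_p\gg a_1\gg\dots\gg a_p\gg b_1\gg\dots\gg b_p$, where $p=\lfloor n/3\rfloor$. Let $y$ violate every $b_i$ once. Give it competitors $z_1,\dots,z_p$, where $z_i$ violates $a_i$ in place of $b_i$. Then $y$ is accepted exactly when no $b_i$ is in a higher stratum than $a_i$.

Present the first candidates of $[g_1\mid g_2],\dots,[g_{p-1}\mid g_p]$. This puts $g_k$ in stratum $k$. Then, for $k=1,\dots,p$ and within that for $i=1,\dots,p$, present the first candidates of $[g_k\mid a_i]$ and $[g_k\mid b_i]$. The former expels $y$ and the latter readmits it, $p^2$ times in all. ∎

### 1.4 Statement of the Results

**(6) Thm.** Let $0\le r<n$.

a. $E(n,0)=F_2(n,0)=2^n-n-1$.

b. $E(n,r)\le (r+2)^{1+n/(r+1)}$. For each $\varepsilon>0$ there is an $r_0$ such that, whenever $r\ge r_0$,
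$$E(n,r)\ge (r+2)^{(1-\varepsilon)(1+n/(r+1))}.$$

c. There is an absolute constant $c>0$ such that, for all sufficiently large $n$,
$$F(n,r)\ge (r+2)^{c(1+n/(r+1))}.$$

d. For fixed $m\ge2$ and all sufficiently large $n$,
$$\log F_m(n,r)=\Theta\!\left(\frac{n}{r+1}+\log n\right).$$

The lower bounds in (c) and (d) also hold for the expected errors of randomized learners that never exceed the readmission limit.

**(7) Cor.** Fix $d>2$. The least $r$ that permits an error bound of $n^d$ is $(1+o(1))\,n/(d-1)$ for $E$. It is $\Theta(n)$ for $F$, and $\Theta(n/\log n)$ for $F_m$ with $m\ge2$ fixed.

This follows from (6) and monotonicity in $r$, using the explicit bound (20) for the upper estimate on $F_m$.

## 2. The Hierarchy Counting Algorithm

### 2.1 An Example: Three Constraints

Let the target be $1\gg2\gg3$. Suppose the learner accepts everything that is optimal under some ranking consistent with the data. Each of the following four data is then an error.

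| Datum says | Surviving rankings | Top segment lost |
|---|---|---|
| 1 or 2 dominates 3 | 123, 132, 213, 231 | {3} |
| 2 dominates 3 | 123, 213, 231 | {1,3} |
| 1 dominates 3 | 123, 213 | {2,3} |
| 1 or 3 dominates 2 | 123 | {2} |

Every error destroys a possible top segment, and there are only $2^n$ of these. (That sets of ranking conditions are governed by their top segments is the theme of Merchant & Riggle 2016.) To make use of expansions we count chains of top segments.

### 2.2 General Statement of the Algorithm

**(8) Def.** Let $V$ be a set of rankings. A *$j$-chain of $V$* is a sequence $S_1\subseteq\dots\subseteq S_j$ of top segments of a single ranking in $V$. Write $N_j(V)$ for the number of $j$-chains. In particular $N_0(V)$ is 1 if $V$ is nonempty, and 0 otherwise. Write $V[y]$ for the set of rankings in $V$ under which $y$ is optimal.

A $j$-chain is just a stratified hierarchy with $j+1$ possibly empty strata that has a refinement in $V$. The set of all rankings therefore has $(j+1)^n$ $j$-chains.

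**(9) Hierarchy Counting**

*Given:* a system and an allowance of $r$ expansions.

- Set $\theta=(r+2)^{n/(r+1)}$, $j=r$, and $V=$ the set of all rankings.
- At all times, accept exactly the structures $y$ with $N_j(V[y])\ge\theta^{\,j}$.
- On receiving a datum $y$:
  1. If $y$ is not accepted, decrease $j$ by 1.
  2. Replace $V$ by $V[y]$.

### 2.3 Analysis

**(10) Lemma.** If $y$ and $z$ are distinct candidates for one input, then for all $V$ and all $j\ge0$,
$$N_{j+1}(V)\ \ge\ N_{j+1}(V[y])+N_j(V[z]).$$

*Proof.* Let $\Delta$ be the set of constraints on which $y$ and $z$ differ. For each $j$-chain of $V[z]$, choose a ranking in $V[z]$ that witnesses it. Let $S$ be the shortest top segment of this ranking that meets $\Delta$. Then $S$ contains exactly one member of $\Delta$, and that member prefers $z$.

Inserting $S$ into the chain gives a $(j+1)$-chain of $V$. It is not a chain of $V[y]$, because $z$ beats $y$ under every ranking with top segment $S$. The original chain is recovered by deleting the first term that meets $\Delta$, so the map is injective. ∎

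**(11) Prop.** For $r<n$, Hierarchy Counting makes at most $r$ expansions and at most $(r+2)\theta$ errors. For $r=0$ it makes at most $2^n-n-1$ errors.

*Proof.* The target always belongs to $V$. So when $j=0$ every datum is accepted, and $j$ decreases at most $r$ times. While $j$ is unchanged, $V$ shrinks and hence so does the accepted set. This bounds the expansions.

The algorithm maintains the invariant $N_{j+1}(V)\le\theta^{\,j+1}$. It holds initially with equality, and shrinking $V$ preserves it. When $j$ is decreased, the invariant for the new state follows from the failed test $N_j(V[y])<\theta^{\,j}$.

Consider an error in which the datum $y$ is accepted. Some competitor $z$ is accepted too. By (10), $N_{j+1}(V)$ falls by at least $\theta^{\,j}$. There are thus at most $\theta$ such errors for each value of $j$. The total is at most $(r+1)\theta+r$, and $r\le\theta$ because $r<n$.

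For $r=0$, each error lowers $N_1(V)$. This number starts at $2^n$ and never falls below $n+1$. ∎

**(12) Prop.** In the system of all inputs $[P\mid Q]$, a learner that never expands can be forced to make $2^n-n-1$ errors.

*Proof.* We may assume the learner has a finite error bound. It must then accept every structure that is optimal under some ranking consistent with the data so far. Otherwise that structure could be presented forever.

Take the target $1\gg\dots\gg n$, and list the $2^n-n-1$ sets $S$ that are not among its top segments. List them by decreasing $\max S$, and for equal maxima by increasing size. For each in turn, present the first candidate of $[S^c\mid\{\max S\}]$, where $S^c$ is the complement of $S$. This candidate is optimal, since $S$ omits some constraint that the target ranks above $\max S$.

Let $\tau_S$ rank the members of $S$ in increasing order, followed by the other constraints in increasing order. Under $\tau_S$ the second candidate for $S$ is optimal. We check that $\tau_S$ is consistent with the datum for each earlier set $T$. That datum fails only if every constraint above $\max T$ belongs to $T$.

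- If $\max T>\max S$, this would mean $T=\{1,\dots,\max T\}$, which is not on the list.
- If $\max T=\max S$, it would mean $S\subseteq T$, whereas $|T|\le|S|$ and $T\ne S$.

The learner therefore accepts both candidates for $S$, and every round is an error. ∎

This proves (6a) and the upper bound in (6b). The lower bound in (6b) is proved in the Appendix.

## 3. Readmissions of a Single Structure

A learner might expand its language often and yet trouble each structure only rarely. To exclude this we must force repeated reversals on one structure, although the learner is free to withhold judgment on any small set of structures. We do so by making the critical input indistinguishable from the inputs being presented.

### 3.1 Hiding an Input

**(13) Def.** A *layout* has $2R$ consecutive *registers*, each a list of $s\ge1$ *slots*. Each slot has a *pool* of constraints. Any two pools are equal or disjoint, and the slots of one register have different pools. One further constraint, STOP, is in no pool.

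A *word* fills each slot with a *letter* from its pool, using no letter twice. A random word is filled from left to right, uniformly among the unused members of each pool. We require that every slot offer at least $q$ choices, and we put $D=q^s$.

The ranking $\tau_\pi$ of a word $\pi$ lists its letters in order, then STOP, then the remaining constraints in a fixed order.

The inputs of our systems will be the words. The target is $\tau_\pi$ for a random word $\pi$. The data come in stages $\sigma=1,\dots,2R+1$, of $N$ rounds each. In each round of stage $\sigma$, the input $\rho$ copies the first $\sigma-1$ registers of $\pi$, and its other registers are filled afresh at random. Any given register that is not copied agrees with $\pi$ with probability at most $1/D$.

**(14) Def.** A *design* is a system on the words of a layout, together with a *default* candidate for each word and each stage, satisfying two conditions.

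- The default for $\rho$ is a fixed candidate $y_\rho$ in all odd stages, and is different from $y_\rho$ in all even stages.
- In each round, the default for the presented input is optimal under $\tau_\pi$ with probability at least $1-2/D$.

**(15) Lemma.** In a design, let $N=\lfloor D/(48R^2)\rfloor$. Suppose a possibly randomized learner never readmits $y_\pi$ as many as $R$ times. Then its expected number of errors $M$ is at least $N/2$.

*Proof.* Assume $N\ge1$. There are $T\le3RN$ rounds. Compare the real run with an *ideal* run, on the same inputs and coins, in which the learner always receives the default candidate. (Extend the learner arbitrarily to inconsistent data.) The two runs differ with probability at most $\eta=6RN/D$. Hence the expected number of errors in the ideal run is at most $M+\eta T$.

Consider round $t$, in stage $\sigma$, of the ideal run. Condition on the first $\sigma-1$ registers of $\pi$. Then $\pi$ and the current input have the same distribution, and each is independent of the learner's coins and of everything it has received. So the probability $p_t$ of an error in round $t$ equals the probability of this event:

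> $B_t$: the candidates for $\pi$ in $A_{t-1}$ do not consist of exactly the stage-$\sigma$ default.

In each stage choose a round minimizing $p_t$. The chosen values of $p_t$ sum to at most $(M+\eta T)/N$.

Suppose the two runs agree and none of the chosen events $B_t$ occurs. Then $y_\pi$ is accepted at the chosen round of each odd stage and rejected at that of each even stage. It is therefore readmitted at least $R$ times, which is excluded. Consequently
$$1\le\eta+\frac{M+\eta T}{N}\le\frac MN+\frac{24R^2N}{D}\le\frac MN+\frac12 .\qquad∎$$

**(16) Cor.** Suppose there is a design on $n\ge5$ constraints with $r<R\le4n$ and at most $m$ candidates per input, $m\ge2$. Then $F_m(n,r)=\Omega((Dn)^{1/4})$, with an absolute constant. The same holds for randomized learners.

*Proof.* Write $f$ for the optimal error bound. Divide the constraints into pairs, let the target order each pair by a fair coin, and present one two-candidate input for each pair. Every learner errs on each with probability at least $1/2$, so $f\ge n/5$. By (15), $D\le48R^2(2f+1)=O(f^3)$. Multiplying by $n\le5f$ gives the claim. ∎

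Below, if the formula for $s$ gives $0$, we put $D=1$. The conclusion of (16) then follows from $f\ge n/5$ alone.

### 3.2 Two Candidates

Take $R=r+1$, $q=2$ and $s=\lfloor (n-1)/(4R)\rfloor$. Give every slot its own pool of two constraints. The input $\rho$ is $[P\mid Q]$, where:

- $P$ consists of STOP and the constraints unused by $\rho$ in the pools of odd registers;
- $Q$ consists of the constraints unused by $\rho$ in the pools of even registers.

The default is the first candidate in odd stages and the second in even stages.

Under $\tau_\pi$, the second candidate wins exactly when $\rho\ne\pi$ and the first register in which they differ is even. In stage $\sigma\le2R$, the first difference is in register $\sigma$ with probability $1-1/D$. In the last stage $\rho=\pi$. So this is a design. As $D=2^s$, (16) gives the lower bound in (6d).

### 3.3 Many Candidates

To gain a factor of $\log r$ in the exponent we need large pools, and these must be shared among registers. The difficulty is that a letter of $\pi$ may then appear later in $\rho$, which masks a difference between the words. We arrange the sharing on a grid so that masking is harmless.

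Take $q=\max(2,\lceil\sqrt{r+1}\,\rceil)$, $R=q^2$ and $s=\lfloor(n-1)/(5q^2)\rfloor$. *Phase* $j$ consists of register $2j-1$, its *guard*, and register $2j$, its *key*. Write the phases row by row in a $q\times q$ grid. For each slot index $1,\dots,s$, assign pools as follows.

- The keys in each row share a pool of size $2q$.
- The guards in each column other than the first share a pool of size $2q$.
- Each guard in the first column has its own pool of size $q$.

Every slot offers at least $q$ choices, and at most $5q^2s+1\le n$ constraints are used.

The input $\rho$ has candidates $y,z_1,\dots,z_R$. Let $I_j$ be the set of letters of $\rho$ in phases $1,\dots,j$. The violations are:

| | on $I_j$ | on the rest of the key pools of $j$'s row | elsewhere |
|---|---|---|---|
| $y$ | $R$ | $R$ | $R$ |
| $z_j$ | $R$ | $j-1$ | $R+1$ |

The default is $y$ in odd stages and $z_j$ in stage $2j$.

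**(17) Lemma.** Let $\rho$ agree with $\pi$ on all registers before $\sigma$. The stage-$\sigma$ default is optimal under $\tau_\pi$ in each of these cases.

a. $\sigma=2R+1$.

b. $\sigma=2j$, and the words differ in register $\sigma$.

c. $\sigma=2j-1$ with $j\le R$, the words differ in register $\sigma$, and they also differ in the first guard of the next row, if there is a next row.

*Proof.* If the words agree through phase $i$, then $y$ beats $z_i$. Indeed $\tau_\pi$ begins with $I_i$ and continues with a new guard letter or with STOP, on which $z_i$ has $R+1$ violations. This proves (a). It also shows that $y$ beats every $z_i$ with $i<j$ in (b) and (c).

In those two cases, let $c$ be the letter of $\pi$ in the first slot where the words differ. All constraints above $c$ belong to $I_j$, so $y,z_j,\dots,z_R$ tie on them. Moreover, $\rho$ does not use $c$ in this slot or in any earlier one.

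(b) The later slots of the register have other pools, so $c\notin I_j$. Thus $z_j$ has $j-1$ violations of $c$, while $y$ and each $z_i$ with $i>j$ have at least $j$. So $z_j$ beats all of these, and it is optimal.

(c) First let $i\ge j$ be in the row of $j$. No later slot of this row uses the pool of $c$, so $c\notin I_i$. As $c$ is a guard letter, $z_i$ has $R+1$ violations of it, and $y$ beats $z_i$.

Now let $i$ be in a later row. In the first guard of the row following $j$'s, choose a letter $c'$ of $\pi$ that differs from the corresponding letter of $\rho$. Its pool belongs to that slot alone, so $z_i$ has $R+1$ violations of $c'$. No constraint above $c'$ is in a key pool of $i$'s row, so $z_i$ has at least $R$ violations of each of them. Again $y$ beats $z_i$. ∎

The conditions of (17) fail with probability at most $2/D$, so we have a design. Note that $r<R\le4(r+1)\le4n$, that $q\le2\sqrt n$, and that $q\ge(r+2)^{1/3}$. Therefore
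$$Dn\ \ge\ \frac nq\,q^{(n-1)/(5q^2)}\ \ge\ \frac{\sqrt n}{2}\,(r+2)^{(n-1)/(60(r+1))}.$$
Since $r+2\le n+1$, (16) yields (6c). The system has at most $4r+5$ candidates per input, and the structure $y_\pi$ that is repeatedly readmitted is grammatical, by (17a).

### 3.4 An Algorithm for Small Candidate Sets

Our second algorithm uses exponential weights (cf. Littlestone & Warmuth 1994). The cost attached to an item rises each time the learner changes its verdict on that item.

Let $H$ be a finite family of 0/1 labelings of a finite set $X$, one of which is the target. The learner keeps a labeling $g$. A *correction* names an item $x$ on which $g$ disagrees with the target.

**(18) Costly Reversal**

*Given:* $H$, $X$ and an integer $K\ge1$.

Put $\lambda=|X|^{1/K}$. Start with $V=H$ and any $g$. Let $k(x)$ be the number of times $g(x)$ has been flipped, and define
$$u(x)=\frac{\lambda^{k(x)}}{|X|},\qquad w(h)=\exp\sum_{x:\,h(x)\ne g(x)}u(x),\qquad \Psi=\sum_{h\in V}w(h).$$

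Repeat:

1. While some $x$ has $k(x)<K$ and flipping $g(x)$ would lower $\Psi$, flip it.
2. Await a correction $x$. Remove from $V$ every $h$ with $h(x)=g(x)$. If $k(x)=K$, flip $g(x)$.

**(19) Lemma.** Costly Reversal flips each label at most $K+1$ times and receives at most $(1+e\lambda)(1+\ln|H|)$ corrections.

*Proof.* A flip in step 2 makes the label correct, and that label is never flipped again. This gives the first claim.

Initially $\Psi\le e|H|$. Always $\Psi\ge1$, since the target remains in $V$. Step 1 does not raise $\Psi$. It suffices to show that each correction multiplies $\Psi$ by at most $\exp(-1/(1+e\lambda))$.

If $k(x)=K$, then $u(x)=1$. All surviving hypotheses disagree with $g$ at $x$, so the flip divides each of their weights by $e$.

If $k(x)<K$, write $u=u(x)$, so that $u\le\lambda u\le1$. Let $a$ be the total weight of the hypotheses in $V$ that agree with $g$ at $x$, and let $b=\Psi-a$. Since step 1 did not flip $x$,
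$$a\,(e^{\lambda u}-1)\ \ge\ b\,(1-e^{-u}).$$
Now $e^{\lambda u}-1\le(e-1)\lambda u$ and $1-e^{-u}\ge(1-1/e)u$. Hence $b\le e\lambda a$. The correction removes the weight $a$, which is at least $\Psi/(1+e\lambda)$. ∎

**(20) Prop.** For $r\ge1$,
$$F_m(n,r)\le\bigl(1+e\cdot3^{(m-1)n/(2r-1)}\bigr)(1+\ln n!).$$

*Proof.* The *type* of a structure records, for each competitor and each constraint, whether the structure does better, worse or the same. Pad it to $m-1$ competitors with all-"same" entries. Let $X$ be the set of types that occur, so that $|X|\le3^{(m-1)n}$. Whether a structure is optimal under a ranking depends only on its type, so each ranking labels $X$.

Run (18) with $K=2r-1$, accepting the structures whose types have label 1. A datum reveals the true label of every candidate for its input, so every error supplies a correction. Each label flips at most $2r$ times, and hence at most $r$ times from 0 to 1. ∎

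Together with (6a) for $r=0$, this gives the upper bound in (6d).

## 4. Consequences and Extensions

### 4.1 When the Principle Is Affordable

Our lower bounds concern worst-case systems, and they use comparisons in which many constraints prefer the winner. Some such feature is necessary.

Suppose that at most $w$ constraints ever prefer an optimal candidate $y$ to a given competitor $z$. Then (9) with $r=0$ makes at most $n\sum_{i\le w}\binom{n-1}{i}$ errors. To see this, note that at an error some ranking in $V$ makes a competitor $z$ beat the datum $y$. Let $c$ be the constraint that decides this, and let $W$ be the set of constraints preferring $y$. The statement "some member of $W$ dominates $c$" fails for that ranking and holds throughout $V[y]$. So no pair $(c,W)$ occurs at two errors.

For finite candidate sets, the acceptance test of this learner is a single consistency check by T&S's Recursive Constraint Demotion.

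### 4.2 Mistakes and Abstentions

On two-candidate inputs, let (9) predict when it accepts exactly one candidate and abstain otherwise. It then makes at most $r$ wrong predictions. The adversary of the Appendix also applies in this setting, with a wrong prediction in place of an expansion.

So both bounds of (6b) hold for the optimal total of mistakes and abstentions in the model of Sayedi et al. Their general bound $(r+1)(n!)^{1/(r+1)}$ has the right exponent when $r$ is proportional to $n$. For $r=n^{o(1)}$ its exponent is too large by an unbounded factor.

Our upper bound also covers decision lists of literals on $v$ variables, which are rankings of $n=4v+2$ rules.

### 4.3 Running Time

We have bounded errors, and we do not claim that either algorithm runs in polynomial time for $r\ge1$. CD is fast but makes $\Theta(n^2)$ readmissions. Whether a polynomial-time learner can combine polynomially many errors with the optimal $\Theta(n)$ remains open. We have also not determined the best constant in (6c), or the transition from (6d) to (6c) as $m$ grows.

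## Appendix. Proof of the Lower Bound in (6b)

We use the system of all inputs $[P\mid Q]$. Fix $0<\varepsilon<1/4$, and let $k=r+1$ be large. Put
$$t=n/k\ge1,\quad q=\lceil t\rceil+1\le3t,\quad \beta=\lfloor\log_2(\varepsilon k/6)\rfloor,\quad d=\lfloor(1-2\varepsilon)t\beta\rfloor .$$

### A.1 Coding Rankings by Bit Strings

Form $q$ disjoint *colors* of $\mu=\lfloor n/q\rfloor$ constraints each, and put $\ell=q(\mu-2^\beta)$. For $k\ge6/\varepsilon$,
$$\ell\ \ge\ n-3t-3t\cdot\varepsilon k/6\ \ge\ (1-\varepsilon)n .$$

A string of $\ell$ digits, each of $\beta$ bits, encodes a ranking as follows. Digit $p$ selects the constraint in position $p$ from among the first $2^\beta$ unused constraints of color $p \bmod q$. Enough always remain, since each color is used $\mu-2^\beta$ times. The other constraints follow in a fixed order.

Cut the same bit string into *blocks* of $d$ bits. The number of complete blocks is
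$$K=\lfloor\beta\ell/d\rfloor\ \ge\ \Bigl\lfloor\frac{1-\varepsilon}{1-2\varepsilon}\,k\Bigr\rfloor\ \ge\ \lfloor(1+\varepsilon)k\rfloor .$$
Thus $K-r\ge\varepsilon k$.

**(21) Lemma.** Let $w$ be a string of fewer than $K$ blocks, and let $u$ be a block. There is an input whose first candidate is optimal for every code beginning $wu$, and whose second is optimal for every code beginning $wu'$ with $u'\ne u$.

*Proof.* Let $p$ be the digit containing the last bit of $wu$. All codes beginning $wu$ fill the positions before $p$ in the same way, with a set $I$. Let $P$ be the set of constraints that they can put in position $p$, and let $Q$ be the complement of $I\cup P$. For these codes the first candidate of $[P\mid Q]$ is optimal.

Now take a code beginning $wu'$. Let $p'$ be the digit containing its first bit that differs from $wu$. Then $p-p'\le\lceil(d-1)/\beta\rceil<q$. The positions before $p'$ are filled from $I$, so it suffices to show that the constraint $c$ in position $p'$ lies in $Q$.

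If $p'=p$, then $c\notin I$, and the differing bit gives $c\notin P$. If $p'<p$, then $c$ differs from the constraints that $wu$ puts in positions $1,\dots,p'$. Its color also differs from the colors of positions $p'+1,\dots,p$. In both cases $c\notin I\cup P$. ∎

### A.2 The Adversary

Take a deterministic learner with a finite error bound and at most $r$ expansions. The adversary fixes the blocks of the target's code in order. As long as at least two values remain possible for the current block, it chooses one of them, $u$, and considers the input of (21).

- If the learner rejects the first candidate, the adversary fixes the block to be $u$. It presents that candidate until the learner accepts it. This must happen, and it is an expansion.
- If the learner accepts the first candidate, the adversary presents the second and discards $u$. This is an error.

When only one value remains, the adversary fixes it. By (21), all the data are consistent with every code that extends the blocks finally fixed.

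Each block costs the learner either an expansion or $2^d-1$ errors. Hence
$$E(n,r)\ \ge\ (K-r)(2^d-1)\ \ge\ \varepsilon k\,2^{d-1}.$$
Since $\beta=\log_2k-O_\varepsilon(1)$ and $t\ge1$,
$$\log_2E(n,r)\ \ge\ (1-2\varepsilon)(1+t)\log_2k-O_\varepsilon(t).$$
For $k$ sufficiently large in terms of $\varepsilon$ alone, this is at least $(1-3\varepsilon)(1+t)\log_2(r+2)$. As $\varepsilon$ was arbitrary, (6b) follows. ∎
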